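# Counting Objects That Cannot Be Told Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

A population can be counted by sampling from it and seeing how often an individual comes up again. When observations are noisy, nobody knows which samples are repeats. We determine how accurately one can still count. The setting is an urn of $N$ balls with independent random attributes, sampled uniformly $n$ times through an arbitrary known observation model, with $n$ at most a fixed multiple of $N$. We define an explicit quantity $\Lambda$, computed from the observations of a single ball. The minimax relative error is $(1+\Lambda)^{-1/2}$, up to constant factors in the error and in $n$ that do not depend on the observation model. In the Poisson version of the urn, $\Lambda$ is also, up to such a factor in $n$, the expected number of links that a posterior sample gets right. When $n\le N^{1-\delta}$ and $\Lambda\to\infty$, we obtain the exact answer: under a diffuse prior, the posterior of $\ln N$ is asymptotically normal with an explicit variance.

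For balls with $d$ noisy binary attributes and $n$ proportional to $N$, consistent counting is possible as soon as $d\to\infty$, even when almost all links are wrong. If instead the balls are sampled at rates with an unknown distribution on $[1,2]$, there is a sharp threshold at $d=(\ln N)/\kappa$, where $\kappa$ is the capacity of the noisy reading of one attribute.

## 1 Introduction

An agent that perceives the world through noisy sensors has to work out how many things it is looking at. So does a statistician who holds a list of misspelled names. Milch et al. (2004) designed the language BLOG for such problems, and they introduce it with an urn whose balls are drawn, observed unreliably, and replaced. They pose two queries about this urn: the number of balls, and whether two draws produced the same ball. Their algorithm converges to the posterior for either query. But it does not tell us how much the posterior can know, or how the two queries are related.

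When balls can be recognized without error, the answer is classical. The relative error of the count is about one over the square root of the number of recaptures (Seber, 1982). With noise, the picture has been much less clear. Johndrow et al. (2018) showed that accurate linkage is often impossible, found in simulations that population estimates can be good anyway, and asked which quantities remain estimable. We know of no general characterization of the attainable error.

This paper gives one. We show that the classical rule survives for every observation model, provided that recaptures are counted in the right way. Each set of draws from one ball should be weighted by the probability, judged from those draws alone, that they came from one ball. We call the expected total weight $\Lambda$ the *effective number of recaptures*.

We begin with examples in Sec. 2 and define $\Lambda$ in Sec. 3. The main technical difficulty is that the likelihood is a sum over all partitions of the draws. Sec. 4 avoids this sum by bounding the variance of an arbitrary statistic from both sides. In Sec. 5 we use these bounds to construct an estimator and prove that it is optimal up to constants (Theorem 1). For sparse samples the two bounds meet, and we obtain the limiting posterior with its exact variance (Theorem 2). Sec. 6 shows that the same quantity governs the identity query (Theorem 3). Thus what matters for counting is the *number* of links that the posterior gets right, however small a *fraction* of all links this is.

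Sec. 7 works out the consequences for balls with many binary attributes. We find the optimal error exponent, and a range in which sums of pairwise scores lose a polynomial factor of the information (Theorem 4). We also show that counting below the linkage threshold depends on knowing how the balls are sampled (Theorem 5).

Throughout, the balls have independent attributes, the observation model is known, and the expected number of draws per ball is bounded. We make no smoothness, moment or dimension assumptions on the observation model, and it may change with $N$.

## 2 Example Urns

**Example 1 (tagged balls).** *Each ball carries a random tag from a very large set, and the tag is read without error.*

If $n$ is much smaller than $N$, about $n^2/2N$ pairs of draws are repeats, and all are recognized. This is the classical case.

**Example 2 (colored balls).** *Each ball has $d$ patches, each independently black or white with probability $1/2$. On each draw, each patch is misread independently with probability $\beta\in(0,1/2)$.*

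The noisy counting experiment of Milch et al. (2004) has $d=1$ and $\beta=0.2$. For larger $d$, this is a simple naive Bayes model of database records. If $d$ is much smaller than $\ln N$, many balls share each color pattern, so no repeat can be recognized reliably.

**Example 3 (citations).** *Each publication has a title drawn independently from a language model. Each citation picks a publication uniformly and reports a corrupted copy of its title.*

Here some titles are distinctive and others are not. Three citations may also be convincing as a group even though no two of them are. A general theory has to account for both effects.

## 3 The Model

### 3.1 Observation Models

**Definition 1.** *An* observation model *consists of a distribution $H$ on attributes, a probability measure $\mu$ on observations, and probability densities $q(x\mid\theta)$ with respect to $\mu$ such that $\int q(x\mid\theta)H(d\theta)=1$. In the* urn with $N$ balls, *the attributes are independent with law $H$. Each draw picks a ball uniformly, with replacement, and reports a fresh observation from $q(\cdot\mid\theta)$, where $\theta$ is the attribute of that ball.*

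The normalization says that $\mu$ is the law of one observation. Every discrete model, and every model with densities, can be written in this form.

A *sample* $S$ is a finite tuple of observations. All functions of samples are symmetric. Subsets and partitions refer to positions in the tuple, and union means concatenation. The joint density of observations from one ball is

$$L(S)=\int\prod_{x\in S}q(x\mid\theta)\,H(d\theta).$$

We write $\mathbb E_k$ for expectation over $k$ observations from one ball. For a function $g$ on nonempty samples, define

$$\operatorname{Exp}[g](S)=\sum_{\text{partitions }\sigma\text{ of }S}\ \prod_{B\in\sigma}g(B),\qquad \operatorname{Exp}[g](\varnothing)=1 .$$

### 3.2 Effective Recaptures

**Definition 2.** *For real $\lambda,n>0$, let*

$$\psi_\lambda(S)=\frac{\lambda L(S)}{\operatorname{Exp}[\lambda L](S)},\qquad \Lambda_k(\lambda,n)=\frac{n^k}{k!\,\lambda^{k-1}}\,\mathbb E_k[\psi_\lambda].$$

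*The* effective number of recaptures *and its weighted version are*

$$\Lambda(\lambda,n)=\sum_{k\ge2}\Lambda_k(\lambda,n),\qquad J(\lambda,n)=\sum_{k\ge2}(k-1)^2\Lambda_k(\lambda,n).$$

The first factor in $\Lambda_k$ is approximately the expected number of $k$-sets of draws that share a ball, in an urn of size $\lambda$. The weight $\psi_\lambda(S)$ is the posterior probability that $S$ is a single block, given $S$ alone, when a partition $\sigma$ has prior weight $\lambda^{|\sigma|}$. For a pair, it equals $L/(\lambda+L)$. In Ex. 1 it is nearly 1 on true repeats.

Write $t=n/\lambda$. Directly from the definition, for $s\ge1$,

$$\Lambda_k(\lambda,sn)=s^k\Lambda_k(\lambda,n),\qquad s^{-2(k-1)}\le\frac{\Lambda_k(s\lambda,n)}{\Lambda_k(\lambda,n)}\le s^{-(k-1)},\qquad \Lambda_k\le\frac{\lambda t^k}{k!}.\tag{1}$$

In particular, $\Lambda(\lambda,n)\le J(\lambda,n)\le\Lambda(\lambda,2n)$.

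### 3.3 Poisson Urns

Our calculations are easiest when the balls are drawn independently of each other.

**Definition 3.** *Let $M$ be a nonzero finite measure on $(0,T]$. In the* Poisson urn *with rate measure $M$, the rates of the balls form a Poisson process with intensity $M$. Each ball has an independent attribute, and a ball of rate $\tau$ is drawn a $\mathrm{Poisson}(\tau)$ number of times. We observe the sample $X$ of all draws, in random order. The* uniform Poisson urn *$P_{\lambda,n}$ is the case in which $M$ has mass $\lambda$ at the single rate $t=n/\lambda$.*

We integrate over samples using $\int g(S)\,dS=\sum_{k\ge0}\frac1{k!}\int g\,d\mu^k$. The symbol $\int'$ omits the empty sample. Counting positions gives two rules that we use throughout:

$$\int\sum_{A\subseteq S}g(A,S\setminus A)\,dS=\iint g(A,Y)\,dA\,dY,$$

$$\int h\operatorname{Exp}[g]\,dS=\sum_{r\ge0}\frac1{r!}\int'\!\!\cdots\!\int' h(B_1\cup\dots\cup B_r)\prod_j g(B_j)\,dB_j.\tag{2}$$

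The observations of a ball that is drawn at least once form a *cluster*. The clusters form a Poisson process $\eta$ with intensity $\nu(S)\,dS$ on nonempty samples, where

$$\nu(S)=L(S)\int e^{-\tau}\tau^{|S|}M(d\tau).$$

Define

$$w(S)=\int\nu(S\cup Y)\,dY=L(S)\int\tau^{|S|}M(d\tau),\qquad Z=\operatorname{Exp}[w].$$

Then $\nu\le w$ and $Z(S\cup Y)\ge Z(S)Z(Y)$. For $a\ge0$,

$$\int a^{|Y|}\nu(S\cup Y)\,dY\le e^{aT}\nu(S),\qquad\int a^{|Y|}w(S\cup Y)\,dY\le e^{(1+a)T}\nu(S).\tag{3}$$

Grouping the elements of a subset of $X$ by ball, and using (2), gives

$$\mathbb E\sum_{S\subseteq X}g(S)=\int g(S)Z(S)\,dS.\tag{4}$$

In the uniform Poisson urn we have

$$w(S)=n^{|S|}\lambda^{1-|S|}L(S),\qquad\psi_\lambda=\frac wZ,\qquad\Lambda_k=\int_{|S|=k}\frac{w^2}Z\,dS,$$

and $\int a^{|Y|}w(S\cup Y)\,dY=e^{at}w(S)$. The partition into singletons contributes $n^{|S|}$ to $Z(S)$. Every other partition has a larger block, so

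$$Z(S)-n^{|S|}\le\sum_{B\subseteq S,\,|B|\ge2}w(B)Z(S\setminus B)\le Z(S)\sum_{B\subseteq S,\,|B|\ge2}\psi_\lambda(B).$$

Integrating, we obtain for every $\alpha>0$

$$\int'\alpha^{|S|}\,w(S)\,\frac{Z(S)-n^{|S|}}{Z(S)}\,dS\le e^{\alpha t}\Lambda(\lambda,\alpha n).\tag{5}$$

The following lemma lets us return to a fixed number of balls.

**Lemma 1.** *Let $Q$ be the law of a $\mathrm{Poisson}(n)$ number of draws from the urn with $N$ balls, and let $t=n/N$. Then $Q\le e^tP_{N,n}$. Hence their total variation distance is at most $t$.*

*Proof.* Put $p=1-e^{-t}$. The number of clusters is $\mathrm{Binomial}(N,p)$ under $Q$ and $\mathrm{Poisson}(Np)$ under $P_{N,n}$. Given this number, the two laws agree. It therefore suffices to recall why the ratio of these mass functions is at most $1/(1-p)$ (see Dümbgen & Wellner, 2020). At 0 the ratio is at most 1. At $1\le j\le N$, its logarithm is

$$\sum_{i=1}^{j-1}\ln\frac{1-i/N}{1-p}+(N-1)\ln(1-p)+Np.$$

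The sum is at most $\int_0^{Np}\ln\frac{1-x/N}{1-p}\,dx=-N\ln(1-p)-Np$. □

## 4 Evidence without Labels

In this section we fix a Poisson urn with rates at most $T$. Call a function $F$ on samples *tame* if $|F(S)|\le A^{1+|S|}$ for some constant $A$. The size of $X$ has all exponential moments, so integrals of tame functions against $\nu$, $w$ and $Z$ converge absolutely.

### 4.1 The Kernel of a Statistic

**Definition 4.** *The* kernel *of a tame statistic $F$ is*

$$\widehat F(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\mathbb E F(X\cup A).$$

Thus $\widehat F(\varnothing)=\mathbb EF$, and $\widehat F(S)$ is the average joint effect of inserting the observations in $S$. Any tame function can be made the kernel of a statistic, by taking $w_0=w$ in the next lemma.

**Lemma 2.** *Let $\varphi$ be tame, and let $w_0$ satisfy $\int'a^{|S|}|w_0|\,dS<\infty$ for all $a>0$. The statistic*

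$$F(X)=\sum_{A\subseteq X}\int\varphi(A\cup Y)\operatorname{Exp}[-w_0](Y)\,dY\tag{6}$$

*is tame, and $\widehat F(S)=\int\varphi(S\cup Y)\operatorname{Exp}[w-w_0](Y)\,dY$.*

*Proof.* Write $F(X)=\sum_{A\subseteq X}g(A)$. The function $g$ is tame by (2), so $F$ is tame. By inclusion–exclusion and (4),

$$\widehat F(S)=\mathbb E\sum_{A\subseteq X}g(S\cup A)=\int g(S\cup A)Z(A)\,dA.$$

Substitute the definition of $g$, and use

$$\sum_{A\subseteq U}\operatorname{Exp}[w](A)\operatorname{Exp}[-w_0](U\setminus A)=\operatorname{Exp}[w-w_0](U).\qquad\square$$

### 4.2 Variances

Define

$$K(T)=\min_{a>1}\frac{a\,e^{aT}}{a-1}.$$

Taking $a=2$ shows that $K(T)\le2e^{2T}$. Taking $a=1+T^{-1/2}$ shows that $K(T)\to1$ as $T\to0$.

**Lemma 3.** *With $K=K(T)$, every tame statistic satisfies*

$$\int'K^{-|S|}\widehat F^2Z\,dS\ \le\ \operatorname{Var}F\ \le\ \int'K^{|S|}\widehat F^2Z\,dS.$$

*Proof.* Let $D_c$ be the difference operator that adds a cluster $c$ to $\eta$. For a square-integrable function of a Poisson process, the Fock space identity (Last & Penrose, 2011, Theorem 1.1) states that

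$$\operatorname{Var}F=\sum_{r\ge1}\frac1{r!}\int'\!\!\cdots\!\int' f_r(c_1,\dots,c_r)^2\prod_j\nu(c_j)\,dc_j,\qquad f_r=\mathbb E[D_{c_1}\cdots D_{c_r}F].$$

Adding a cluster means adding each of its observations. Hence

$$f_r(c_1,\dots,c_r)=\sum_{\varnothing\ne S_j\subseteq c_j}\widehat F(S_1\cup\dots\cup S_r).$$

Möbius inversion gives, for nonempty $S_1,\dots,S_r$,

$$\widehat F(S_1\cup\dots\cup S_r)=\sum_{\varnothing\ne A_j\subseteq S_j}(-1)^{\sum_j|S_j\setminus A_j|}f_r(A_1,\dots,A_r).$$

Let $a$ attain the minimum defining $K$, and put $b=a/(a-1)$. Since $\sum_{S\subseteq c}(a-1)^{-|c\setminus S|}=b^{|c|}$, Cauchy–Schwarz gives, for any numbers $y_S$,

$$\Big(\sum_{S\subseteq c}y_S\Big)^2\le\sum_{S\subseteq c}b^{|S|}a^{|c\setminus S|}y_S^2 .\tag{7}$$

Apply (7) in each coordinate of the formula for $f_r$, and integrate out $c_j\setminus S_j$. By (3), the remaining weight of $S_j$ is at most $b^{|S_j|}e^{aT}\nu(S_j)\le K^{|S_j|}w(S_j)$. Summing over $r$ with (2) proves the upper bound.

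For the lower bound, expand $\int'K^{-|S|}\widehat F^2Z\,dS$ using (2), and apply (7) in each coordinate of the inversion formula. After integrating out $S_j\setminus A_j$, the weight of $A_j$ is

$$(b/K)^{|A_j|}\int(a/K)^{|Y|}w(A_j\cup Y)\,dY\le e^{-aT}e^{(1+a/K)T}\nu(A_j)\le\nu(A_j),$$

because $a/K\le a-1$. The resulting sum is at most $\operatorname{Var}F$. □

### 4.3 Posterior Means

We can now measure how much the evidence says about any sum over the hidden clusters. For a tame function $f$, write

$$\eta(f)=\sum_{c\in\eta}f(c),\qquad w_f(S)=\int f(S\cup Y)\,\nu(S\cup Y)\,dY.$$

**Lemma 4.** *Every tame statistic satisfies $\operatorname{Cov}(F,\eta(f))=\int'\widehat Fw_f\,dS$. Moreover,*

$$\int'K^{-|S|}\frac{w_f^2}Z\,dS\ \le\ \operatorname{Var}\mathbb E[\eta(f)\mid X]\ \le\ \int'K^{|S|}\frac{w_f^2}Z\,dS.$$

*Proof.* By the polarized Fock space identity, the covariance is $\int'f_1f\nu\,dc$, where $f_1(c)=\sum_{\varnothing\ne S\subseteq c}\widehat F(S)$. This proves the first claim.

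Bounded statistics are dense in $L^2$. So the variance of the posterior mean is the supremum of $\operatorname{Cov}(F,\eta(f))^2/\operatorname{Var}F$ over tame $F$ with positive variance. The upper bound now follows from Cauchy–Schwarz and the lower bound in Lemma 3.

For the other direction, $w_f/Z$ is tame by (3). Lemma 2 supplies a statistic with kernel $K^{-|S|}w_f/Z$ on nonempty samples. Its covariance with $\eta(f)$ equals the claimed lower bound. By Lemma 3, its variance is at most that same number. □

Consider a smooth family of urns in which $f_u=\partial_u\ln\nu_u$ is tame, locally uniformly in $u$. The process $\eta$ has density $e^{-\int'\nu_u}\prod_{c\in\eta}\nu_u(c)$. Differentiating it gives $\partial_u\mathbb E_uF=\mathbb E_u[F\,\mathcal S_u]$ for bounded $F$, where

$$\mathcal S_u=\mathbb E_u[\eta(f_u)\mid X]-\mathbb E_u\eta(f_u)$$

is the *score*. Thus Lemma 4, with $w_f=\partial_uw_u$, bounds the *Fisher information* $\mathcal I(u)=\operatorname{Var}_u\mathcal S_u$. Taking $F$ to be an indicator also gives

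$$\mathrm{TV}(P_{u_0},P_{u_1})\le\frac12\int_{u_0}^{u_1}\sqrt{\mathcal I(u)}\,du.\tag{8}$$

For the family $P_{\lambda,n}$ with $n$ fixed and $u=\ln\lambda$, we have $\partial_uw=(1-|S|)w$. Therefore

$$J(\lambda,n/K)\le\mathcal I(\ln\lambda)\le J(\lambda,Kn),\qquad K=K(n/\lambda).\tag{9}$$

## 5 Number of Balls

### 5.1 An Estimator

Fisher information is a local quantity, and a large value need not yield a good estimator. We need a statistic whose mean is monotone in $\lambda$ and whose variance stays small when our guess of $\lambda$ is wrong.

We obtain one by scoring sets of draws with $\psi$ and centering the total as if all draws were independent. For pairs alone, this statistic would be

$$\sum_{i<j}\psi(x_i,x_j)-n\sum_i\int\psi(x_i,y)\,\mu(dy)+\frac{n^2}2\int\psi\,d\mu^2 .$$

In general we use (6) with $w_0=n$ on singletons and $w_0=0$ on larger samples. Then $Z^\circ=\operatorname{Exp}[w-w_0]$ is the part of $Z$ that comes from partitions without singletons.

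**Lemma 5.** *Consider $P_{\lambda,n}$ with $t\le1$. Let $\alpha>0$ and $b\ge1$ satisfy $b\alpha^2\le1$, and put*

$$\varphi(S)=\alpha^{|S|}\psi_\lambda(S)\,\mathbf 1\{|S|\ge2\},\qquad g(S)=\int\varphi(S\cup Y)Z^\circ(Y)\,dY.$$

*Then $g(\varnothing)\le e\,\Lambda(\lambda,\alpha n)$ and $\int'b^{|S|}g^2Z\,dS\le15\,\Lambda(\lambda,b\alpha^2n)$.*

*Proof.* For nonempty $Y$ we have $Z^\circ(Y)\le Z(Y)-n^{|Y|}$, so the first claim follows from (5).

Put $\rho=Z^\circ/Z\le1$. Since $Z(S\cup Y)\ge Z(S)Z(Y)$,

$$\psi_\lambda(S\cup Y)Z^\circ(Y)\le\frac{w(S\cup Y)}{Z(S)}\rho(Y).$$

Hence $g(S)\le e\,\alpha^{|S|}\psi_\lambda(S)$. Samples of size at least two thus contribute at most $e^2\Lambda(\lambda,b\alpha^2n)$.

For a singleton $x$, we have $Z(x)=n$, and the measure $w(x\cup Y)\,dY/n$ has mass $e^t\le e$. Cauchy–Schwarz gives

$$g(x)^2\le e\,\alpha^2\int'\alpha^{2|Y|}\rho(Y)\frac{w(x\cup Y)}n\,dY.$$

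Now $\int w(x\cup Y)\,\mu(dx)=t\,w(Y)$. By (5), singletons contribute at most $e^2b\alpha^2\Lambda(\lambda,\alpha^2n)$. Adding the two contributions, and using $2e^2<15$, completes the proof. □

**Proposition 1.** *For every observation model and every $n>0$, there is an estimator $\hat\lambda$ such that, for all $\lambda\ge n$ and $0<\varepsilon\le1$,*

$$P_{\lambda,n}\big(|\hat\lambda/\lambda-1|>\varepsilon\big)\le\frac{400}{\varepsilon^2\,\Lambda(\lambda,n/240)}.$$

*Proof.* Take $b=15\ge K(1)$ and $\alpha=1/60$. For $j\ge0$, put $\lambda_j=2^jn$ and $D_j=\Lambda(\lambda_j,n/240)$. Let $\varphi_j$ be the function in Lemma 5 at $\lambda_j$, and let $F_j$ be the corresponding statistic (6). By Lemma 2, its mean under $P_{\lambda,n}$ is

$$m_j(\lambda)=\int\varphi_jZ^\circ_\lambda\,dS.$$

Each partition contributes a nonnegative multiple of a negative integer power of $\lambda$. So $m_j$ is positive and continuous, and

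$$m_j(s\lambda)\le m_j(\lambda)/s\qquad(s\ge1).\tag{10}$$

Keeping only the one-block partitions shows that $m_j(4\lambda_j)\ge D_j$. Both $Z_\lambda$ and $Z^\circ_\lambda$ are nonincreasing in $\lambda$. Lemmas 2, 3 and 5 therefore give $\operatorname{Var}F_j\le15D_j$ whenever $\lambda\ge\lambda_j$.

Select the least $j$ with $F_j\ge m_j(3\lambda_j)$, and define $\hat\lambda\ge\lambda_j$ by

$$m_j(\hat\lambda)=\min\{F_j,m_j(\lambda_j)\}.$$

If there is no such $j$, set $\hat\lambda=n$.

Suppose $\lambda_i\le\lambda<2\lambda_i$. For $j\le i-2$, inequality (10) gives $m_j(3\lambda_j)-m_j(\lambda)\ge D_j/3$. By Chebyshev's inequality, such a $j$ is selected with probability at most $135/D_j$. Since $D_j\ge2^{i-j}D_i$ by (1), these probabilities sum to at most $68/D_i$.

For $j\in\{i-1,i\}$ with $j\ge0$, we have $m_j(\lambda)\ge D_j\ge D_i$. Hence $|F_j/m_j(\lambda)-1|\le\varepsilon/3$, except with probability $135/(\varepsilon^2D_i)$.

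Outside these exceptional events, $F_i\ge\frac23m_i(2\lambda_i)\ge m_i(3\lambda_i)$. So the selected index $j$ is $i-1$ or $i$, and $|m_j(\hat\lambda)/m_j(\lambda)-1|\le\varepsilon/3$. By (10), this implies $|\hat\lambda/\lambda-1|\le\varepsilon$. Finally, $D_i\ge\Lambda(\lambda,n/240)$. □

Note that the estimator never decides which draws came from the same ball.

### 5.2 The Optimal Error

We can now state the main result for the urn of Def. 1. Estimators may be randomized.

**Theorem 1.** *For every $T\ge1$ there is a constant $C$, depending only on $T$, such that the following statements hold for every observation model and every number of draws $n\ge1$.*

*(a) There is an estimator $\hat N$ such that, for all $N\ge n/T$ and $0<\varepsilon\le1$,*

$$\Pr\nolimits_N\big(|\hat N/N-1|>\varepsilon\big)\le\frac C{\varepsilon^2\,\Lambda(N,n/C)}.$$

*(b) Let $N\ge\max\{n/T,C\}$. For every estimator $\hat N$, there is an integer $N'\in[N/2,2N]$ such that*

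$$\Pr\nolimits_{N'}\left(|\hat N/N'-1|>\frac1{C\sqrt{1+\Lambda(N,Cn)}}\right)\ge\frac14.$$

*Proof.* (a) Put $n'=n/(2T)$. Generate a $\mathrm{Poisson}(n')$ number, and apply Prop. 1 to that many of the draws. The number exceeds $n$ with probability at most $2/n$, and $\Lambda(N,n')\le n$ by (1). Apart from this event, Lemma 1 increases the error probability in Prop. 1 by a factor of at most $e$.

(b) Call the displayed threshold $\varepsilon$, and suppose that some estimator violates the claim. Put $n'=200n$. For $\lambda\in[N,3N/2]$, apply the estimator to the first $n$ draws of $P_{\lambda,n'}$. Let $N'$ be the random number of balls.

The number of draws has mean $n'$ and variance $n'+n'^2/\lambda$. When $C$ is large, each of the events "there are at least $n$ draws" and $N'\in[N/2,2N]$ has probability at least $0.99$. Given $N'$ and the number of draws, the sample follows Def. 1. Hence

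$$P_{\lambda,n'}\big(|\hat N-N'|\le2\varepsilon N\big)\ge0.73.$$

The number of balls never drawn is Poisson with mean at least $Ne^{-200T}$, and it is independent of the clusters. Each of its values has probability at most $(Ne^{-200T})^{-1/2}$. Therefore

$$0.73\le(4\varepsilon N+1)(Ne^{-200T})^{-1/2}.$$

For large $C$, this gives $\varepsilon\ge c_1/\sqrt N$, where $c_1>0$ depends only on $T$.

Also $|N'-\lambda|\le10\sqrt\lambda$ with probability at least $0.99$. So $|\hat N-\lambda|\le C_1\varepsilon N$ with probability at least $0.72$, where $C_1$ depends only on $T$.

Apply this at $\lambda=N$ and at $\lambda=N(1+3C_1\varepsilon)$, which is at most $3N/2$ when $C\ge6C_1$. The two events are disjoint, so the two laws have total variation distance at least $0.44$. But by (8), (9) and (1), this distance is at most

$$\tfrac32C_1\varepsilon\sqrt{\Lambda\big(N,\,400K(200T)\,n\big)}.$$

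For large $C$ this is at most $3C_1/(2C)<0.44$, a contradiction. □

### 5.3 The Posterior for Sparse Samples

As the sampling fraction tends to zero, $K$ tends to 1 and the bounds in (9) meet. We can then describe the posterior itself. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix $\delta>0$. Consider any sequence of observation models and sizes with $N_0\to\infty$, $n\le N_0^{1-\delta}$ and $\Lambda(N_0,n)\to\infty$. Let the prior be $N=\lceil N_0e^s\rceil$, where $s$ has a fixed probability density. There is an estimator $\hat N$ such that, for every real $y$,*

$$\Pr\Big(\sqrt{J(\hat N,n)}\,\ln(N/\hat N)\le y\ \Big|\ \text{the $n$ draws},\,\hat N\Big)\longrightarrow\Phi(y)$$

*in probability. Consequently, for every estimator $N^*$ and every $y>0$,*

$$\limsup\ \Pr\Big(\sqrt{J(N,n)}\,\big|\ln(N^*/N)\big|\le y\Big)\le2\Phi(y)-1,$$

*and $\hat N$ attains this bound. Probabilities include the prior on $N$.*

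*Proof.* Our estimator will not depend on the density of $s$. A small $L^1$ change in that density makes a small expected change in the posterior, in total variation. We may therefore assume that the density is continuously differentiable with compact support. Put $\lambda=N_0e^s$ and $u=\ln\lambda$. All estimates below are uniform on this support, and $J$ abbreviates $J(\lambda,n)$.

Fix an integer $m\ge\max\{2,1/\delta\}$. By (1), $\sum_{k>m}b^k\Lambda_k\to0$ for every fixed $b$. It follows from (1) that changing $\lambda$ or $n$ by a bounded factor changes $\Lambda$ and $J$ by bounded factors. Changing them by a factor $1+o(1)$ changes $J$ by a factor $1+o(1)$. In particular, $\Lambda$ and $J$ have the same order, and (9) gives $\mathcal I(u)=(1+o(1))J$.

*Step 1: an efficient estimator in $P_{\lambda,n}$.* Round the logarithm of the estimator in Prop. 1 to a grid of spacing $J(N_0,n)^{-1/2}$. Call the result $\tilde u$, and use tildes for quantities evaluated there. Then $\tilde u-u=O_P(J^{-1/2})$. Let $F$ be the statistic (6) with

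$$w_0=\tilde w,\qquad\varphi(S)=(1-|S|)\,\tilde\psi(S)\,\mathbf 1\{2\le|S|\le m\},$$

and put $\hat u=\tilde u+F/\tilde J$. We claim that

$$\hat u-u=\mathcal S_u/J+o_P(J^{-1/2}).\tag{11}$$

With probability arbitrarily close to 1, $\tilde u$ is one of a bounded number of grid points near $u$. So it suffices to treat a deterministic $\tilde u$ with $\varepsilon=|u-\tilde u|=O(J^{-1/2})$.

The difference $\Delta=w-\tilde w$ vanishes on singletons. On nonempty samples of size at most $m$,

$$\Delta=(u-\tilde u)(1-|S|)\tilde w+O(\varepsilon^2)\tilde w,\qquad|\operatorname{Exp}[\Delta]|\le O(\varepsilon)\tilde Z^\circ,\qquad|\operatorname{Exp}[\Delta]-\Delta|\le O(\varepsilon^2)\tilde Z^\circ.$$

On these samples we also have $Z=(1+o(1))\tilde Z$. Lemma 2, and Lemma 5 with $\alpha=b=1$, now give

$$\mathbb EF=(u-\tilde u)J+o(\sqrt J),\qquad\int'(\widehat F-\varphi)^2Z\,dS=O(\varepsilon^2J)=O(1).$$

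Both $\int'\varphi^2Z\,dS$ and $\int'\varphi\,\partial_uw\,dS$ equal $(1+o(1))J$. The kernel $\widehat F$ vanishes above size $m$, and $K^m\to1$. So Lemmas 3 and 4 give

$$\operatorname{Var}F\le(1+o(1))J,\qquad\operatorname{Cov}(F,\mathcal S_u)=(1+o(1))J.$$

Hence $\operatorname{Var}(F-\mathcal S_u)=o(J)$, which proves (11).

*Step 2: the posterior in $P_{\lambda,n}$.* Put $\hat J=J(e^{\hat u},n)$ and $W=\hat J^{1/2}(u-\hat u)$. By (11), $W$ is tight and $\hat J/J\to1$ in probability. Discarding an event of vanishing probability that depends only on $X$, we may assume that $\hat J/J(N_0,n)$ is bounded above and away from zero.

Let $g$ be smooth with compact support, and let $|h(X)|\le1$. Multiply $\mathbb E_u[h\,g(W)\hat J^{-1/2}]$ by the prior density of $u$. The derivative of this product integrates to zero, so under the joint law

$$\mathbb E\Big[h(X)\Big(g'(W)+g(W)\,\mathcal S_u\hat J^{-1/2}\Big)\Big]=o(1).$$

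The variable $\mathcal S_u\hat J^{-1/2}$ is bounded in $L^2$, and by (11) it equals $-W+o_P(1)$. Thus

$$\mathbb E\big[h(X)\big(g'(W)-Wg(W)\big)\big]\to0\quad\text{uniformly in }h.$$

Condition on any sequence of events determined by $X$ whose probabilities stay bounded away from zero. The conditional laws of $W$ are tight, and every limit satisfies $\mathbb Eg'(W)=\mathbb E[Wg(W)]$ for all such $g$. This identity characterizes the standard normal law (Stein, 1972). Applying this to the events on which $\Pr(W\le y\mid X)-\Phi(y)$ is above a positive constant, or below a negative one, shows that $\Pr(W\le y\mid X)\to\Phi(y)$ in probability.

*Step 3: a fixed number of draws.* Take an infinite sequence of draws from the urn with $N=\lceil\lambda\rceil$ balls. Let $X^+$ and $X^-$ be initial segments whose lengths are independent Poisson variables with means $n^\pm=n\pm n^{2/3}$. Since $n\to\infty$, their lengths lie on either side of $n$ with probability tending to 1.

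By Lemma 1 and (8), the law of $X^\pm$ given $\lambda$ is within $o(1)$ of $P_{\lambda,n^\pm}$ in total variation. So Steps 1 and 2 apply to each segment, giving estimates $\hat u^\pm$ and normalized errors $W^\pm$. We have

$$W^-=W^++D+o_P(1),\qquad D=(\hat J^+)^{1/2}(\hat u^+-\hat u^-).$$

With probability tending to 1, $D$ is a function of $X^+$ and the length of $X^-$. By Step 2, it is asymptotically independent of $W^+$. Both $W^+$ and $W^-$ are asymptotically standard normal, so the characteristic function of $D$ tends to 1. Hence $D\to0$ in probability.

It follows that $W^-$ is asymptotically standard normal given $X^+$ and the length of $X^-$. The same then holds given only the first $n$ draws and that length. Take $\hat N=e^{\hat u^-}$, with an arbitrary value if $X^-$ is longer than $n$. Since $|\ln N-u|\le1/\lambda=o(J^{-1/2})$, the first claim follows.

The second claim holds because a centered interval has the largest normal probability among intervals of a given length. □

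## 6 Identity Uncertainty

We now turn to the second query. In $P_{\lambda,n}$, let $p_{ij}$ be the posterior probability, given all of $X$, that draws $i$ and $j$ produced the same ball. Sample a partition of the draws from the posterior. Call a pair a *correct link* if it lies in one block of both this partition and the true one. The expected number of correct links is

$$R(\lambda,n)=\mathbb E\sum_{i<j}p_{ij}^2 .$$

Each $p_{ij}$ depends on the competing explanations of the whole sample. Nevertheless, $R$ is governed by the single-ball quantities of Def. 2.

**Theorem 3.** *For every observation model and all $\lambda,n>0$, with $K=K(n/\lambda)$,*

$$\sum_{k\ge2}\binom k2\Lambda_k(\lambda,n/K)\ \le\ R(\lambda,n)\ \le\ \sum_{k\ge2}\binom k2\Lambda_k(\lambda,Kn).$$

*In particular, $\Lambda(\lambda,n/K)\le R(\lambda,n)\le\Lambda(\lambda,2Kn)$. Under the assumptions of Theorem 2, for $\lambda$ of the order of $N_0$,*

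$$(1-o(1))\,R\le J\le(2+o(1))\,R.$$

*If in addition $n=O(\lambda^{2/3})$, then $J=(1+o(1))R$.*

*Proof.* Attach an independent fair sign $s_i$ to each observation. This gives another observation model with the same function $L$. Apply Lemma 4 to

$$f(c)=\sum_{\{i,j\}\subseteq c}s_is_j.$$

The signs say nothing about the partition, so the posterior mean of $\eta(f)$ is $\sum_{i<j}p_{ij}s_is_j$. The products $s_is_j$ are centered and orthonormal, so this sum has variance exactly $R$.

Integrating out the signs outside $S$ gives $w_f(S)=f(S)w(S)$. The average of $f(S)^2$ over the remaining signs is $\binom{|S|}2$. This proves the first display, and $1\le\binom k2\le2^k$ gives the next claim.

Under the assumptions of Theorem 2, $K\to1$ and the terms above a fixed size are negligible. Hence $R=(1+o(1))\sum_k\binom k2\Lambda_k$. Now use $\binom k2\le(k-1)^2\le2\binom k2$. If $n=O(\lambda^{2/3})$, then by (1) the terms with $k\ge3$ contribute $O(1)$ to both sums. □

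So for samples this sparse, the classical rule holds with its exact constant. The relative standard error of the best count is $(1+o(1))/\sqrt R$, with correct links in place of recaptures.

## 7 Balls with Many Colors

We return to Ex. 2, with $\beta$ fixed. Let $\ell_k$ be the function $L$ for $k$ readings of a single patch. Let $\kappa_k$ be the mutual information between a patch and $k$ readings of it. Then $\kappa_k$ is nondecreasing and at most $\ln2$. Writing $h$ for binary entropy in nats,

$$\kappa:=\kappa_1=\ln2-h(\beta),\qquad\mathbb E_k\ln\ell_k=k\kappa-\kappa_k.$$

For $c>0$, define

$$\gamma_k(c)=1+\min_{0\le s\le1}\big[c\ln\mathbb E_k\ell_k^{\,s}-s(k-1)\big],\qquad\gamma(c)=\sup_{k\ge2}\gamma_k(c).$$

We will also use $a_k(\lambda)=\lambda\,\mathbb E_k\min\{1,L/\lambda^{k-1}\}$. For $0\le s\le1$ we have $\min\{1,x\}\le x^s$ and $\mathbb E_k\ell_k^{\,s}\ge1$. So when $d=\lfloor c\ln\lambda\rfloor$,

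$$a_k(\lambda)\le\lambda^{\gamma_k(c)}\qquad\text{for all }k\ge2.\tag{12}$$

### 7.1 Uniform Sampling

**Theorem 4.** *In Ex. 2, let $N\to\infty$ with $n/N$ tending to a positive constant. Measure estimation error in the worst case over urn sizes in $[N/2,2N]$.*

*(a) The relative error can be made to vanish in probability if and only if $d\to\infty$. If $d=o(\ln N)$, then $R(N,n)=N^{o(1)}$, although the expected number of true links is of order $N$.*

*(b) If $d=\lfloor c\ln N\rfloor$, the optimal relative error is $N^{-\gamma(c)/2+o(1)}$. We have $\gamma(c)=1$ when $c\kappa>1$, whereas $\gamma_2(c)<1$ when $c\,[\ln2-h(2\beta(1-\beta))]<1$.*

*Proof.* By Theorem 1 and (1), it suffices to estimate $\Lambda(N,n)$ when $t=n/N$ is an arbitrary fixed positive number. Put $\Lambda^*=\sum_{k\ge2}t^ka_k(N)/k!$. For $|S|\ge2$ we have $Z\ge n^{|S|}+w$, and so

$$\psi_N\le\min\{1,w/n^{|S|}\}\le2\,(Z-n^{|S|})/Z.$$

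Integrating against $w$ and using (5) gives $\Lambda\le\Lambda^*\le2e^t\Lambda$.

(a) Since $L\le2^{dk}$ on samples of size $k$, we have $\Lambda^*\le4^de^t$ whenever $2^d\le N$. This proves impossibility along any subsequence with bounded $d$. With Theorem 3, it also gives $R\le N^{o(1)}$ when $d=o(\ln N)$. Conversely, $a_2(N)=\mathbb E_2\min\{N,L\}$ is bounded away from zero. If $d\to\infty$, then $L\to\infty$ in probability for a true pair, so $a_2(N)\to\infty$.

(b) By (12), $\Lambda^*\le e^tN^{\gamma(c)}$. For fixed $k$, $\ln L$ is a sum of $d$ independent copies of the finite-valued variable $\ln\ell_k$. Let $I_k$ be its Cramér rate function. Cramér's theorem and Varadhan's lemma (Dembo & Zeitouni, 1998) give

$$\lim\frac{\ln a_k(N)}{\ln N}=1+\max_x\min_{0\le s\le1}\big[s(cx-k+1)-cI_k(x)\big]=\gamma_k(c).$$

The last equality is the minimax theorem, since the expression is concave in $x$ on a compact interval and linear in $s$. Hence $\Lambda=N^{\gamma(c)+o(1)}$, where $\gamma(c)\ge\gamma_2(c)>0$.

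By convexity in $s$, we have $\gamma_k(c)=1$ exactly when $c\,\mathbb E_k\ln\ell_k\ge k-1$. If $c\kappa>1$, this holds for large $k$. For pairs, $\mathbb E_2\ln\ell_2=\ln2-h(2\beta(1-\beta))$. □

The exponent $\gamma_2$ describes sums of pairwise scores. Suppose $F$ is a sum of bounded scores of single draws and of pairs. Its kernel vanishes above size two, so in $P_{\lambda,n}$ Lemmas 3 and 4 give

$$\frac{(\partial_u\mathbb EF)^2}{\operatorname{Var}F}\le K^2\Lambda_2=O\big(\lambda^{\gamma_2(c)}\big).$$

For $\beta=0.2$, the two thresholds in Theorem 4(b) are $c\approx5.19$ and $c\approx15.09$. Between them, the information in the sample has the same exponent as for tagged balls, while every such sum captures a polynomially small fraction of it.

### 7.2 Unknown Sampling Rates

Some publications are cited more often than others. Consider the Poisson urn with rate measure $\lambda M$. The scale $\lambda$ is known, but $M$ is an unknown measure on $[1,2]$ whose total mass $|M|$ lies in $[1,2]$. The number of balls satisfies $N/\lambda\to|M|$ in probability. Even this mild uncertainty changes the answer.

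**Theorem 5.** *In this urn, let the observations follow Ex. 2 with $d=\lfloor c\ln\lambda\rfloor$, and let $\lambda\to\infty$.*

*(a) If $c\kappa>1$, there is an estimator with $\hat N/N\to1$ in probability, uniformly in $M$.*

*(b) If $c\kappa<1$, there are two admissible measures of different total mass whose laws for $X$ have total variation distance tending to zero. Hence no estimator is consistent for all $M$.*

*Proof.* (a) We first show that $\mathbb E_k\psi_\lambda\to1$ for every sufficiently large fixed $k$. Let $\sigma$ partition $k$ observations of one ball into $r\ge2$ blocks. By the law of large numbers, its term in $\operatorname{Exp}[\lambda L]$, divided by the one-block term, is $\lambda^{e(\sigma)+o_P(1)}$, where

$$e(\sigma)=r-1-c\Big(\sum_{B\in\sigma}\kappa_{|B|}-\kappa_k\Big).$$

Put $\xi=\kappa-1/c>0$, and choose $j$ so that $\sup_k\kappa_k-\kappa_j<\xi$. If some block has size at least $j$, the expression in parentheses exceeds $(r-1)\kappa-\xi\ge(r-1)/c$. Otherwise $r\ge k/j$, and it is at least $r\kappa-\ln2$. This also exceeds $(r-1)/c$ once $k\ge k_1:=\lceil j\ln2/\xi\rceil$. So every $e(\sigma)$ is negative, as required.

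Fix $k\ge k_1$. Let $U_k$ be the sum of $\psi_\lambda(S)$ over the $k$-subsets of $X$, and let $V_k$ count the $k$-subsets that come from one ball. Since $w(B)\le4^{|B|}\lambda L(B)$, grouping by ball as in (4) gives

$$\mathbb E|U_k-V_k|\le\int_{|S|=k}\big[\psi_\lambda\,(Z-w)+(1-\psi_\lambda)\,w\big]\,dS\le\frac{2\cdot4^k\lambda}{k!}\,\mathbb E_k[1-\psi_\lambda]=o(\lambda).$$

Here we used $\psi_\lambda\cdot(\operatorname{Exp}[\lambda L]-\lambda L)=\lambda L\,(1-\psi_\lambda)$.

The variable $V_k$ has mean $\frac\lambda{k!}\int\tau^kM(d\tau)$ and variance $O(\lambda)$. So $k!\,U_k/\lambda$ estimates the $k$th moment of $M$ consistently, uniformly in $M$. By the Weierstrass theorem, linear combinations of the powers $\tau^k$ with $k\ge k_1$ approximate 1 uniformly on $[1,2]$. Letting the approximation improve slowly with $\lambda$ gives a uniformly consistent estimate of $|M|$, and hence of $N$.

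(b) Jensen's inequality gives

$$\mathbb E_k\ell_k^{\,s}\le\big[2^s\big((1-\beta)^{1+s}+\beta^{1+s}\big)\big]^k.$$

As $s\to0$, the logarithm of the bracket is $s\kappa+O(s^2)$. Since $c\kappa<1$, fixing a small $s>0$ shows that $\gamma_k(c)\le-1$ for all $k$ greater than some $k_0$.

Choose a function $g$ on $[1,2]$ with $|g|\le1/4$ that is orthogonal to $\tau,\dots,\tau^{k_0}$ but not to 1. Such a function exists because these powers and 1 are linearly independent. Put

$$M_u(d\tau)=\big(3/2+u\,g(\tau)\big)\,d\tau,\qquad0\le u\le1.$$

These measures are admissible, and $|M_0|\ne|M_1|$. The derivative $\partial_uw$ vanishes on samples of size at most $k_0$. On samples of size $k$, we have $|\partial_uw|\le2^k\lambda L$ and $Z\ge\max\{\lambda L,\lambda^k\}$. Lemma 4 and (12) therefore give

$$\mathcal I(u)\le\sum_{k>k_0}\frac{(4K(2))^k}{k!}\,a_k(\lambda)\le\frac{e^{4K(2)}}\lambda.$$

The claim follows from (8). □

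## 8 Related Work

The urn and its two queries are taken from Milch et al. (2004), who credit the example to Russell (2001). Capture–recapture with reliable identities is covered by Seber (1982). Minimax results for counting distinct elements, again with reliable identities, are given by Wu and Yang (2018) and Polyanskiy and Wu (2019). Matching moments, as we do in Theorem 5(b), is a standard technique in that literature. Link (2003) showed that unknown capture rates can make population size unidentifiable. In Theorem 5 the rates are bounded away from zero, and the obstruction comes from the noise.

Pairwise likelihood ratios for record linkage go back to Fellegi and Sunter (1969). Tancredi and Liseo (2011) and Sadinle (2018) carry linkage uncertainty into Bayesian population estimates. Račinskij et al. (2019) estimate population size from a fitted pairwise model without classifying any pairs, so the idea of counting without linking is not new. These works do not determine the optimal error. Johndrow et al. (2018) prove limits on linkage and study counting by simulation, in a multiple-list design. Theorems 1–3 give, for the urn, a quantitative answer to the question that they raise.

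The closest information-theoretic results concern the broken sample problem (Bai & Hsing, 2005; Jiao et al., 2025). There the task is to test whether two lists are correlated, each object contributes at most two observations, and the conditions involve the $\chi^2$-information and spectrum of the pair distribution. Our task is estimation, and Theorem 4 shows that larger sets of observations can dominate. Houssineau et al. (2017) show that unknown associations reduce Fisher information in tracking, and quantify the loss in special cases.

Several of our tools are standard. Lemma 2 is an Appell polynomial construction (see Albeverio et al., 1996), and Lemma 3 starts from the identity of Last and Penrose (2011). Bounding a variance from below by inverting a triangular system is close in spirit to the method of Schramm and Wein (2022) for low-degree estimators, although Lemma 3 has no degree restriction. Step 1 of Theorem 2 uses Le Cam's discretized one-step estimator (van der Vaart, 1998).

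## 9 Conclusions

For independent objects, a known observation model and a bounded sampling fraction, one explicit quantity governs both how well the objects can be counted and how many observations can be linked correctly. For sparse samples, its weighted version is the exact limiting posterior precision. Counting can succeed when almost every link is wrong, but Theorem 5 shows that this depends on knowing the sampling design.

Our bounds weaken exponentially as the number of draws per ball grows, and we have not determined the exact constant when that number stays bounded away from zero. We also leave open the cases where the observation model must be learned and where objects share hidden attributes, as publications share authors.
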